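# Approximate polaroids for integer programs with few rows and real coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The master equality polyhedron (MEP) has as faces the integer hulls of all systems with $m$ equations, non-negative integer variables and small integer data. Cutting planes for it can be found by linear programming over a *polaroid*, but the size of this linear program grows with the coefficients.

We replace the dependence on the coefficients by a dependence on a feasibility tolerance. Let $Ax=b$ have $m$ rows and $t$ real columns, scaled to lie in $[-1,1]^m$. We construct extended formulations that contain every integer solution, and that lie in the closed convex hull of the integer points violating each row by at most $\varepsilon$. For binary variables and arbitrary $b$ the size is $f(m,\varepsilon)\,t^{2.1}$, where $f$ is doubly exponential. Thus the exponent of $t$ does not depend on $m$. For non-negative integer variables with $b\in[-1,1]^m$, as in the MEP, the size is $(m/\varepsilon)^{O(m^6)}\,t$. For non-negative integer variables and arbitrary $b$, we show that size $\Omega(t^{m/3})$ can be necessary when $m\ge4$ is fixed and $\varepsilon=1/5$.

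## 1 Introduction

Gomory [12] obtained cutting planes for integer programs from master polyhedra, in which every possible column is present. Dash, Fukasawa and Günlük [8] studied the $m$-row master equality polyhedron

$$K^m(n,r)=\mathrm{conv}\Big\{x\in\mathbb Z^I_+:\sum_{i\in I} i\,x_i=r\Big\},\qquad I=[-n,n]^m\cap\mathbb Z^m,\quad r\in I .$$

For $m\le3$ they gave a compact *polaroid*, that is, a polyhedron of valid inequalities containing all nontrivial facets. Separation then reduces to linear programming. Buchin, Matoušek, Moser and Pálvölgyi [6] extended this to every fixed $m$. The dynamic programs of Eisenbrand and Weismantel [9] and of Jansen and Rohwedder [13] give extended formulations of size $(mn)^{O(m)}$. For bounded variables, Chen, Mao and Zhang [7] recently gave an algorithm with exponent $2m+o(1)$ in $n$, for fixed $m$.

All these bounds grow with $n$, so they say little about rows with general coefficients. Yet the geometric lemmas behind the polaroids in [8] concern real vectors in $[-1,1]^m$ and do not involve $n$. This suggests asking for a polaroid whose size is independent of the coefficients. An exact one cannot be compact, since 0-1 knapsack polytopes can have exponential extension complexity [16]. We therefore ask for all the inequalities that remain valid when the rows are slightly relaxed.

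Throughout, $A\in[-1,1]^{m\times t}$ is a real matrix with columns $a_1,\dots,a_t$, and $0<\varepsilon\le1/2$. For $\delta\ge0$ let

$$X(\delta)=\{(x,z): x\in\{0,1\}^t,\ Dz\ge d,\ \|Ax+Gz-b\|_\infty\le\delta\},$$

$$Y(\delta)=\{x\in\mathbb Z^t_+:\|Ax-b\|_\infty\le\delta\}.$$

Here $z$ is a vector of continuous variables, possibly absent. The data $G,b,D,d$ are arbitrary reals, and $Dz\ge d$ has $s$ inequalities. An *$\varepsilon$-formulation* of $X$ is a linear system, possibly with auxiliary variables, whose projection $Q$ satisfies

$$X(0)\subseteq Q\subseteq\overline{\mathrm{conv}}\,X(\varepsilon).$$

Its *size* is its number of inequalities. We define $\varepsilon$-formulations of $Y$ in the same way.

Rounding $A$ to multiples of $\varepsilon/t$ and using dynamic programming gives an $\varepsilon$-formulation of size $(t/\varepsilon)^{O(m)}$ for pure binary sets. The approximate formulations of Bienstock and Muñoz [4] also have an exponent that grows with $m$ at this tolerance. See [3, 20] for other approximate formulations. The closest earlier result is algorithmic.

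**Theorem 1.1** (Brinkop, Chen, Chen, Jansen and Zhang [5]) *Consider a feasible integer program with rational equations $Ax=b$ and bounded variables. In time $2^{(m/\varepsilon)^{O(m)}}$ times a polynomial in the input length, one can find an integer point within the bounds that violates each row by at most $\varepsilon$ and whose objective value is no worse than the optimum.*

This algorithm solves a mixed-integer program for each objective function, and does not yield a linear formulation. In general, fast algorithms do not imply small formulations [19]. Our main result is that a small formulation exists here.

**Theorem 1.2** *The mixed binary set $X$ has an $\varepsilon$-formulation of size at most*
$$2^{(m/\varepsilon)^{O(m)}}\,t^{1.1}(t+s).$$

Thus, for fixed $m$ and $\varepsilon$, one linear program of nearly quadratic size implies every inequality valid for $X(\varepsilon)$, and cuts off no feasible point. In the setting of the MEP we obtain linear size and, for fixed $m$, a polynomial dependence on $1/\varepsilon$.

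**Theorem 1.3** *If $b\in[-1,1]^m$, then $Y$ has an $\varepsilon$-formulation of size $(m/\varepsilon)^{O(m^6)}\,t$.*

The condition on $b$ corresponds to the condition $r\in I$ in the definition of the MEP. It cannot be dropped.

**Theorem 1.4** *Fix $m\ge4$. For every large multiple $t$ of $m$ there are rational $A$ and $b$ such that every $\frac15$-formulation of $Y$ has size $\Omega(t^{m/3})$.*

The formulations in Theorems 1.2 and 1.3 are explicit. For pure integer programs with integer data bounded by $n$, they become exact after scaling when $\varepsilon<1/n$. In that case we claim no improvement on the known bounds.

Our proofs use several known ideas. Grouping similar columns (Lemma 2.3) is taken from [5]. The recursion on flat directions is that of Lenstra [15]. Comparing integers modulo a random prime is the fingerprinting of Karp and Rabin [14], and [10] explains why randomized protocols give formulations. Lemma 4.2 adapts the decomposition of Frank and Tardos [11], and Section 5 uses counting in the manner of Rothvoss [18]. The main new step is in Section 3. We recurse on *residues* of integer linear forms instead of on their values. A residue can be misleading, but only at points with large slack, and this slack pays for the error exactly.

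Section 2 relates formulations to polaroids and gives the rounding lemma. Sections 3, 4 and 5 prove Theorems 1.2, 1.3 and 1.4, respectively.

## 2 Preliminaries

### 2.1 Approximate polaroids

Let $Q=\{\xi: E\xi+Fw\ge g\text{ for some }w\}$ be given by an $\varepsilon$-formulation of $X$, and define

$$T=\{(\pi,\pi_0):\pi=uE,\ uF=0,\ \pi_0\le ug\text{ for some }u\ge0\}.$$

Farkas' lemma gives the following, and likewise for $Y$.

**Observation 2.1** *Every inequality $\pi\xi\ge\pi_0$ in $T$ is valid for $X(0)$. If $Q\neq\emptyset$, then $T$ contains every inequality valid for $X(\varepsilon)$. Every point outside $\overline{\mathrm{conv}}\,X(\varepsilon)$ can be separated from $X(0)$ by solving one linear program over $T$.*

We regard $T$ as an approximate polaroid. Unlike the polaroids in [8], it uses auxiliary variables, and the cuts it produces need not define facets.

One cannot obtain $T$ by rounding $A$ to a fixed grid and using the MEP, because rounding errors accumulate.

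**Example 2.2** *Consider $x_1-(1-1/n)x_2=1/2$ with $n$ even, which has the solution $x_1=x_2=n/2$. Every point of $Y(\varepsilon)$ satisfies $x_2\ge(1/2-\varepsilon)n$. So even approximate solutions can be arbitrarily long. Rounding the second coefficient to $-1$ makes the equation infeasible.*

### 2.2 Classes of columns

A partition of the columns into $N$ classes has *radius* $\eta$ if each class lies in an $\ell_\infty$-ball of radius $\eta$. There is always such a partition with $N\le\lceil1/\eta\rceil^m$. We define $y(x)\in\mathbb R^N$ by letting $y_c(x)$ be the sum of $x_i$ over class $c$.

**Lemma 2.3** (cf. [5]) *If $y(x)$ is integral, then $x$ is a convex combination of integer vectors $x'$ with*
$$\lfloor x\rfloor\le x'\le\lceil x\rceil,\qquad y(x')=y(x),\qquad\|Ax'-Ax\|_\infty\le2m\eta .$$

**Proof.** The point $x$ is a convex combination of vertices $v$ of the polytope
$$\{v:\lfloor x\rfloor\le v\le\lceil x\rceil,\ y(v)=y(x),\ Av=Ax\}.$$
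Suppose a vertex $v$ has $\phi$ fractional entries. A class containing one of them contains at least two, so $\phi\le m+\phi/2$. Hence $\phi\le2m$.

Now $v$ is a convex combination of integer vectors $x'$ with $\lfloor v\rfloor\le x'\le\lceil v\rceil$ and $y(x')=y(v)$. Since $x'-v$ sums to zero on each class, we may subtract from each column the center of its class. This gives $\|Ax'-Av\|_\infty\le\eta\|x'-v\|_1\le2m\eta$. ■

## 3 A polaroid for binary variables

We prove the following more precise statement.

**Theorem 3.1** *Suppose the columns of $A$ are partitioned into $N$ classes of radius $\varepsilon/(4m)$. Then $X$ has an $\varepsilon$-formulation of size*
$$(2^N/\varepsilon)^{O(N^2)}\,(\log_2 2t)^{3N}\;t\,(t+s).$$

Theorem 1.2 follows, because we can take $N\le\lceil4m/\varepsilon\rceil^m$, and $(\log_22t)^{3N}\le O(N)^{3N}t^{0.1}$.

Let $L(\delta)$ be the relaxation of $X(\delta)$ in which $x\in[0,1]^t$. We assume $L(0)\ne\emptyset$, as otherwise there is nothing to prove.

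### 3.1 The formulation

Define
$$h_0=\lceil32N^3/\varepsilon\rceil,\qquad h=2^Nh_0,\qquad M=128Nh^N/\varepsilon,\qquad R=ht .$$
Let $\mathcal F=\{k\in\mathbb Z^N:\|k\|_2\le h\}$. Then $|k\cdot y(x)|\le R$ for all $k\in\mathcal F$ and $x\in[0,1]^t$. Let $\mathcal P$ consist of the first $\lceil1200Nh^2M\log_2(2R)\rceil$ primes larger than $36h$. The index $u$ always ranges over the integers in $[-R,R]$.

Let $C_0$ be the cone of vectors $\nu=(\lambda,x,z,\chi)$ satisfying

$$0\le x\le\lambda\mathbf 1,\qquad Dz\ge\lambda d,\qquad Ax+Gz=\lambda b,$$

$$\chi\ge0,\qquad\sum_u\chi_{k,u}=\lambda,\qquad\sum_uu\,\chi_{k,u}=k\cdot y(x)\qquad\forall k\in\mathcal F.$$

The variable $\chi_{k,u}$ stands for the indicator of $k\cdot y(x)=u$.

For $j\ge1$, let $C_j$ be the cone of vectors $\nu$ such that for every $k\in\mathcal F$ there are vectors $\nu^u=(\lambda^u,x^u,z^u,\chi^u)\in C_0$ with

$$\nu=\sum_u\nu^u,\qquad\chi^u_{k,u}=\lambda^u\quad\forall u,\tag{1}$$

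$$\sum_{u\equiv p\ (\mathrm{mod}\ q)}\nu^u\in C_{j-1}\qquad\forall q\in\mathcal P,\ \forall p\in\mathbb Z/q\mathbb Z.\tag{2}$$

Note that $C_j\subseteq C_0$. The terms of the disjunction (1) need only lie in $C_0$, and the recursion is applied only to the few sums in (2). Set

$$Q=\{(x,z):(1,x,z,\chi)\in C_N\text{ for some }\chi\}.$$

A point of $X(0)$, extended by $\lambda=1$ and its indicator variables, lies in every $C_j$ by induction. Hence $X(0)\subseteq Q$.

Let $S_j$ be the size of the description of $C_j$, and let $\Sigma=\sum_{q\in\mathcal P}q$. Then
$$S_0\le2t+s+|\mathcal F|(2R+1),\qquad S_j\le|\mathcal F|\big((2R+1)S_0+\Sigma\,S_{j-1}\big).$$
So $S_N\le(2|\mathcal F|\Sigma)^N(2R+1)S_0$. Both $|\mathcal F|$ and $M$ are $(2^N/\varepsilon)^{O(N)}$, and $\Sigma=O(|\mathcal P|^3)$. This gives the size claimed in Theorem 3.1. It remains to show that $Q\subseteq\overline{\mathrm{conv}}\,X(\varepsilon)$.

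### 3.2 Flat directions

We use the flatness theorem in the following form [2, Chapter VII]. If a convex body in a $j$-dimensional Euclidean space misses a translate of a full-rank lattice $\Lambda$, then some nonzero vector of the dual lattice $\Lambda^*$ varies by at most $j^{5/2}$ on the body.

Call an affine subspace
$$H=\{y\in\mathbb R^N:k_l\cdot y=p_l,\ l=1,\dots,i\}$$
*admissible* if it contains an integer point, and $k_1,\dots,k_i$ are linearly independent integer vectors with $\|k_l\|_2\le2^lh_0$. We regard these equations as part of $H$, and allow $i=0$. Define
$$\rho_H(x)=\sum_{l=1}^i|k_l\cdot y(x)-p_l| .$$
By Cramer's rule and Hadamard's inequality,

$$\mathrm{dist}_1(y(x),H)\le Nh^N\rho_H(x)=\frac{\varepsilon M}{128}\,\rho_H(x).\tag{3}$$

An affine function $\varphi(x,z)$ is *$H$-valid* if $\varphi\ge0$ on $L(\varepsilon)$, and $\varphi\ge1$ at every point of $X(\varepsilon)$ with $y(x)\in H$.

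The next lemma gives a linear form whose distance from a fixed value is controlled by the slack. Its constants do not depend on $t$ or on the data.

**Lemma 3.2** *Let $H$ be admissible and let $\varphi$ be $H$-valid. Suppose $\varphi+M\rho_H<1$ at some point of $L(0)$. Then $\dim H\ge1$, and there are an $H$-valid function $\psi$, numbers $\alpha\in[0,1)$ and $u_0\in\mathbb R$, and $k\in\mathcal F$ such that:*

*(a) $\varphi+M\rho_H\ge\alpha+(1-\alpha)\psi$ on $L(0)$;*

*(b) for every integer $p$, the subspace $H\cap\{k\cdot y=p\}$ is admissible and has dimension $\dim H-1$;*

*(c) $|k\cdot y(x)-u_0|\le h\,(1+8\psi+M\rho_H)$ on $L(0)$.*

**Proof.** Write $\rho=\rho_H$. Let $P_0\in L(0)$ be the point in the hypothesis.

*Step 1: rescaling.* Let $\alpha\in[0,1)$ be the minimum of $\varphi+M\rho$ over $L(\varepsilon)$, attained at $P_1$. Then $\rho(P_0),\rho(P_1)\le1/M$. By linear programming duality there is a function
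$$\ell=\sum_l\mu_l\,(k_l\cdot y(x)-p_l),\qquad|\mu_l|\le M,$$
such that $\varphi+\ell\ge\alpha$ on $L(\varepsilon)$. Put $\varphi_1=(\varphi+\ell-\alpha)/(1-\alpha)$. This function is $H$-valid. As $\ell\le M\rho$, we have $\varphi_1(P_1)=0$ and $\varphi_1(P_0)<1$.

*Step 2: bounding the coefficients.* Let $e=Ax+Gz-b$. By Farkas' lemma,
$$\varphi_1=\sum_i\big(w_ix_i+w_i'(1-x_i)\big)+g(z)+\sum_{r=1}^m\big(\theta_r(\varepsilon-e_r)+\theta_r'(\varepsilon+e_r)\big),$$
where all multipliers are non-negative, and $g$ is affine and non-negative when $Dz\ge d$. Evaluating at $P_0$ shows that $\sum_r(\theta_r+\theta'_r)<1/\varepsilon$.

Obtain $\psi$ by replacing $w_i$ and $w'_i$ with $\min\{w_i,1\}$ and $\min\{w_i',1\}$. Then $0\le\psi\le\varphi_1$ on $L(\varepsilon)$, which gives (a). At a point of $X(\varepsilon)$, either $\psi=\varphi_1$ or one of the reduced terms equals $1$. So $\psi$ is $H$-valid. The coefficient of each $x_i$ in $\psi$ has absolute value at most $1+1/\varepsilon\le2/\varepsilon$.

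*Step 3: a lattice-free body.* Define
$$W=\{(x,z)\in L(\varepsilon/4):\psi\le7/8,\ \rho\le2/M\},$$
$$W^+=\{y\in H:\|y-y(x)\|_1\le\varepsilon/32\text{ for some }(x,z)\in W\}.$$
The point $P=\frac34P_0+\frac14P_1$ lies in $L(\varepsilon/4)$, and satisfies $\psi(P)\le3/4$ and $\rho(P)\le1/M$. So $P\in W$. By (3), $y(x)$ is within $\ell_1$-distance $\varepsilon/64$ of $H$ for every $(x,z)\in W$. Hence the polytope $W^+$ contains an $\ell_1$-ball of $H$ of radius $\varepsilon/64$.

We claim that $W^+$ contains no integer point. Suppose $y^*$ is one, and let $(x,z)\in W$ be the corresponding point. Each $y^*_c$ is an integer at distance less than $1$ from $y_c(x)$, so it lies between $0$ and the size of class $c$. Therefore some $x'\in[0,1]^t$ has $y(x')=y^*$ and $\|x'-x\|_1\le\varepsilon/32$. Then $(x',z)\in L(\varepsilon/2)$ and $\psi(x',z)\le15/16$. By Lemma 2.3, $(x',z)$ is a convex combination of points of $X(\varepsilon)$ with class sums $y^*\in H$. This contradicts the $H$-validity of $\psi$, and proves the claim.

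If $\dim H=0$, then $H$ is a single integer point and $W^+=H$. So $\dim H\ge1$.

*Step 4: the direction.* Let $H_0$ be the linear space parallel to $H$, and let $\Lambda=\mathbb Z^N\cap H_0$. The flatness theorem gives a nonzero $k^*\in\Lambda^*$ that varies by at most $N^{5/2}$ on $W^+$. We may assume $k^*$ is primitive. As $W^+$ contains a Euclidean ball of $H$ of radius $\varepsilon/(64\sqrt N)$, we have $\|k^*\|_2\le h_0$.

The lattice $\Lambda^*$ is the orthogonal projection of $\mathbb Z^N$ onto $H_0$. So there is an integer vector $k=k^*+\sum_l\beta_lk_l$, and by subtracting integer multiples of the $k_l$ we can assume $|\beta_l|\le1/2$. Then
$$\|k\|_2\le h_0+\tfrac12\sum_{l\le i}2^lh_0=2^ih_0 .$$
Thus $k\in\mathcal F$. Since $k^*$ is primitive, $k$ takes every integer value on $H\cap\mathbb Z^N$. This gives (b).

On $W$, the function $k\cdot y(x)$ varies by at most $N^{5/2}+2h\varepsilon/64\le h$. Let $u_0$ be its value at $P$. Given $P'=(x,z)\in L(0)$, put
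$$\tau=1/\big(1+8\psi(P')+M\rho(P')\big).$$
By convexity, $(1-\tau)P+\tau P'\in W$. Hence $\tau\,|k\cdot y(x)-u_0|\le h$, which is (c). ■

### 3.3 Validity via residues

We extend an affine function of $(x,z)$ to a linear function of $\nu$ by multiplying its constant term by $\lambda$. We also define the linear function
$$\hat\rho_H(\nu)=\sum_l\sum_u|u-p_l|\,\chi_{k_l,u}.$$
If $\nu\in C_0$ and $\lambda=1$, then $(x,z)\in L(0)$ and $\hat\rho_H(\nu)\ge\rho_H(x)$. Consequently, inequalities on $L(0)$ such as (a) and (c) extend to $C_0$, with $\hat\rho_H$ in place of $\rho_H$. This follows by scaling when $\lambda>0$. It follows by continuity when $\lambda=0$, since $C_0$ contains points with $\lambda>0$.

**Lemma 3.3** *Let $H$ be admissible of dimension $j$, and let $\varphi$ be $H$-valid. Then*
$$\varphi(\nu)+(j+1)M\hat\rho_H(\nu)\ge\lambda\qquad\forall\nu\in C_j.$$

**Proof.** We use induction on $j$. If $\varphi+M\rho_H\ge1$ on $L(0)$, the inequality holds on all of $C_0$. By Lemma 3.2, this covers the case $j=0$.

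Otherwise take $\psi,\alpha,u_0,k$ from Lemma 3.2. Let $\nu\in C_j$, and let $\nu=\sum_u\nu^u$ be its decomposition for $k$. Define
$$\sigma_u=\psi(\nu^u)+jM\hat\rho_H(\nu^u)-\lambda^u .$$
We will show that $\sum_u\sigma_u\ge0$.

Call an index $u$ *near* if $|u-u_0|<18h$, and *far* otherwise. There are at most $36h$ near indices, and no two of them are congruent modulo a prime in $\mathcal P$.

By (1), $k\cdot y(x^u)=u\lambda^u$. So (c) gives
$$\lambda^u|u-u_0|\le h\,(9\lambda^u+8\sigma_u).$$
For far $u$ this implies $\lambda^u|u-u_0|\le16h\sigma_u$. If $p$ is near, then $|u-p|\le2|u-u_0|$. Therefore

$$\sigma_u\ge0\quad\text{and}\quad\lambda^u|u-p|\le32h\,\sigma_u\qquad\text{for far }u\text{ and near }p.\tag{4}$$

Fix a near index $p$ and a prime $q\in\mathcal P$. Let $H_p=H\cap\{k\cdot y=p\}$. The function $\psi$ is $H_p$-valid, and by (1),
$$\hat\rho_{H_p}(\nu^u)=\hat\rho_H(\nu^u)+\lambda^u|u-p|.$$
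By (b) and (2), we can apply the induction hypothesis to $\psi$, $H_p$ and the vector $\sum_{u\equiv p}\nu^u$. This gives
$$\sum_{u\equiv p\ (\mathrm{mod}\ q)}\big(\sigma_u+jM\lambda^u|u-p|\big)\ge0 .$$
Using (4) and $j\le N$, we obtain

$$\sigma_p+33hNM\sum_{\substack{u\text{ far}\\ u\equiv p\ (\mathrm{mod}\ q)}}\sigma_u\ge0.\tag{5}$$

Sum (5) over the near indices $p$, and average over $q\in\mathcal P$. For far $u$ and near $p$ we have $0<|u-p|\le2R$, so $u-p$ has at most $\log_2(2R)$ prime divisors. In the resulting inequality each near $\sigma_p$ has coefficient $1$, and each far $\sigma_u$ has coefficient at most
$$\frac{33hNM\cdot36h\log_2(2R)}{|\mathcal P|}\le1 .$$
The far terms are non-negative by (4). Hence $\sum_u\sigma_u\ge0$, that is, $\psi(\nu)\ge\lambda-jM\hat\rho_H(\nu)$.

Finally, (a) gives
$$\varphi(\nu)+M\hat\rho_H(\nu)\ge\alpha\lambda+(1-\alpha)\psi(\nu)\ge\lambda-jM\hat\rho_H(\nu).\qquad■$$

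**Proof of Theorem 3.1.** Take $H=\mathbb R^N$, so that $\hat\rho_H=0$. If $X(\varepsilon)=\emptyset$, then $\varphi=0$ is $H$-valid, and Lemma 3.3 shows that $Q=\emptyset$.

Otherwise, let $\sigma$ be an affine function that is non-negative on $X(\varepsilon)$. Every recession direction of $L(\varepsilon)$ changes only $z$, and so can be followed from any point of $X(\varepsilon)$. Hence $\sigma\ge-\gamma$ on $L(\varepsilon)$ for some $\gamma>0$. The function $1+\sigma/\gamma$ is $H$-valid, so Lemma 3.3 gives $\sigma\ge0$ on $Q$. Therefore $Q\subseteq\overline{\mathrm{conv}}\,X(\varepsilon)$. ■

The theorem also applies to general mixed-integer programs with few integer variables, where $\varepsilon$ becomes an integrality tolerance.

**Corollary 3.4** *Let $P$ be a polyhedron in variables $(v,w)$, defined by $s$ inequalities. Suppose $v\in[0,U]^m$ on $P$, for a positive integer $U$. Then there is a polyhedron $Q$ with*
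$$\{(v,w)\in P:v\in\mathbb Z^m\}\subseteq Q\subseteq\overline{\mathrm{conv}}\{(v,w)\in P:\mathrm{dist}_\infty(v,\mathbb Z^m)\le\varepsilon\}$$
*that has an extended formulation of size $(2^m/\varepsilon)^{O(m^2)}(\log_22mU)^{3m}\,U(U+s)$.*

**Proof.** Let $z=(v,w)$, let $A$ consist of $U$ copies of each unit vector, and use the rows $Ax-v=0$. Apply Theorem 3.1 with $N=m$, and project out $x$. ■

For comparison, the disjunction over all values of $v$ has $(U+1)^m$ terms.

## 4 A polaroid for unbounded variables

In this section $b\in[-1,1]^m$. We fix a partition into $N\le\lceil16m/\varepsilon\rceil^m$ classes of radius $\varepsilon/(16m)$, so that the error in Lemma 2.3 is at most $\varepsilon/8$. Let
$$\mathcal R=\{x\ge0:Ax=0\},\qquad\delta_1=\frac{\varepsilon}{8mN},\qquad T_1=\big\lceil(2(m+1)/\delta_1)^m\big\rceil .$$
A class is *large* in $x$ if $y_c(x)\ge T_1$.

### 4.1 Few classes are large

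**Lemma 4.1** *Let $Y'$ be the set of points of $Y(\varepsilon/4)$ with fewer than $(m+1)^2$ large classes. Then $Y(0)\subseteq\mathrm{conv}(Y')+\mathcal R$.*

**Proof.** Let $x\in Y(0)$, and ignore the classes with $y_c(x)=0$. For $y\ge0$, define $x(y)$ by multiplying the entries of $x$ in class $c$ by $y_c/y_c(x)$. This map is linear, and $Ax(y)=\bar Ay$ for a matrix $\bar A$ with entries in $[-1,1]$.

Any $m+1$ classes support a nonzero integer vector $g$ with $\|g\|_\infty\le T_1$ and $\|\bar Ag\|_\infty\le\delta_1$. Indeed, the $(T_1+1)^{m+1}$ vectors with entries in $\{0,\dots,T_1\}$ are mapped by $\bar A$ into at most $(2(m+1)T_1/\delta_1+1)^m<(T_1+1)^{m+1}$ cubes of side $\delta_1$.

Suppose an integer vector $y\ge0$ has at least $(m+1)^2$ large classes. Choose such vectors $g^1,\dots,g^{m+1}$ on disjoint sets of large classes. Choose $\theta\ne0$ with $\sum_l\theta_l\bar Ag^l=0$, and let
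$$J_l=\mathrm{conv}\{\alpha\in\mathbb Z:y+\alpha g^l\ge0\}.$$
Each $J_l$ is an interval that contains $0$ and has at least one endpoint. At an endpoint, some class in the support of $g^l$ is no longer large.

Consider the points $y+\tau\sum_l\theta_lg^l$ such that $\tau\theta_l\in J_l$ for all $l$. They form a segment or a half-line containing $y$, and all have the same image under $\bar A$. In the case of a half-line, its direction is non-negative, and so corresponds to an element of $\mathcal R$. At an end of the segment or half-line, some $\tau\theta_l$ is an endpoint of $J_l$. We round the other $m$ multipliers up or down to integers.

Up to a direction in $\mathcal R$, this expresses $y$ as a convex combination of non-negative integer vectors with fewer large classes. Their images under $\bar A$ are within $m\delta_1$ of $\bar Ay$.

Starting from $y(x)$, at most $N$ rounds are needed, and the total error is at most $\varepsilon/8$. Applying Lemma 2.3 to the resulting points $x(y)$ completes the proof. ■

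### 4.2 Rounding along rays

We next cover the integer points by finitely many polyhedra in which every point can be rounded after a slight rescaling.

**Lemma 4.2** *Let $p$ and $\Lambda$ be positive integers, and let $0<\delta\le1$. Put*
$$T_2=\lceil3p/\delta\rceil^p,\qquad B=\lceil4p\Lambda T_2^2/\delta\rceil .$$
*Then $\mathbb Z^p$ is covered by at most $(p+1)(2B+1)^{p(p+1)}$ polyhedra, each with an extended formulation of size $O(p^2)$, that have the following property. For every point $y$ of one of them there is a finitely supported random pair $(\kappa,\hat y)\in\mathbb R\times\mathbb Z^p$ with*
$$\mathbb E\,\kappa=1,\qquad\mathbb E\,\hat y=y,\qquad|\kappa-1|\le p\delta/\Lambda,\qquad\|\hat y-\kappa y\|_1\le p\delta .$$

**Proof.** Let $g$ range over the integer vectors with $\|g\|_\infty\le B$. The polyhedra of *level* $0$ are the points $\{g\}$. Those of level $r$ are the sets
$$\{\mu g+y':\ y'\in P',\ \mu\ge\Lambda/\delta,\ \|y'\|_1\le\delta\mu\},$$
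where $P'$ has level $r-1$. We use all the polyhedra of level at most $p$.

We prove the rounding property by induction on the level, with $r\delta$ in place of $p\delta$. It is trivial for $r=0$. Let $y=\mu g+y'$, and let $(\kappa',\hat y')$ be the pair for $y'$. Round $\kappa'\mu$ at random to an adjacent integer $\hat\mu$, preserving its mean. Set $\kappa=\hat\mu/\mu$ and $\hat y=\hat\mu g+\hat y'$. The expectations are as required, and $|\kappa-\kappa'|\le1/\mu\le\delta/\Lambda$. Moreover,
$$\hat y-\kappa y=(\hat y'-\kappa'y')+(\kappa'-\kappa)y',$$
and the last term has $\ell_1$-norm at most $\delta$.

For the covering property, let $y\in\mathbb Z^p$ with $|y_c|=\|y\|_\infty>B$. Dirichlet's theorem gives an integer $1\le q\le T_2$ and $g\in\mathbb Z^p$ with
$$\big\|g-qy/|y_c|\big\|_\infty\le\delta/(3p).$$
Then $\|g\|_\infty=|g_c|=q$. Let $\mu=\lfloor|y_c|/q\rfloor$, so that $\mu\ge3p\Lambda T_2/\delta$, and let $y'=y-\mu g$. We have
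$$\|y'\|_\infty\le(\mu+1)\delta/(3p)+T_2\le\delta\mu/p .$$
Also $|y'_c|<T_2$. If $|y_i|\le T_2$, then $|qy_i/y_c|\le1/4$, so $g_i=0$ and $y'_i=y_i$. Thus $y'$ has more entries of absolute value at most $T_2$ than $y$ does. After at most $p$ such steps we reach a point of level $0$. ■

### 4.3 The formulation

**Proof of Theorem 1.3.** Let $\Lambda=NT_1$ and $\gamma=\varepsilon/(8\Lambda)$. Round each column $a_i$ toward zero to a vector $\hat a_i\in\gamma\mathbb Z^m$. Let $V$ be the set of points of $\gamma\mathbb Z^m$ with $\ell_\infty$-norm at most $\Lambda$. For $v\in V$ define
$$D_v=\mathrm{conv}\Big\{x\in\mathbb Z^t_+:\|x\|_1\le\Lambda,\ \sum_i\hat a_ix_i=v\Big\}.$$
This is a projection of the path polytope of an acyclic digraph with $\Lambda+1$ layers, each a copy of $V$. The arcs add one of the $\hat a_i$, or zero. So $D_v$ has an extended formulation of size $O(\Lambda|V|t)$. Every $x\in D_v$ satisfies $\|Ax-v\|_\infty\le\varepsilon/8$.

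Let $p=\min\{N,(m+1)^2\}$ and $\delta=\varepsilon/(32p)$. For each $v\in V$, each set $S$ of $p$ classes, and each polyhedron $P$ from Lemma 4.2, define a *piece*. It consists of the points $x'+x''$ such that
$$x'\in D_v,\qquad x''\ge0\text{ is supported on the classes in }S,$$
$$y_S(x'')\in P,\qquad\|Ax''+v-b\|_\infty\le3\varepsilon/8 .$$
Let $Q$ be the convex hull of the pieces, plus $\mathcal R$. The recession directions of each defining system project into $\mathcal R$. Therefore the disjunctive formulation of Balas [1], with $\mathcal R$ added, describes $Q$.

The numbers $\Lambda$, $T_2$ and $B$ are all $(m/\varepsilon)^{O(m^2)}$. So there are $(m/\varepsilon)^{O(m^6)}$ pieces, and the size is as claimed.

Every point of $Y'$ lies in a piece: let $S$ contain its large classes, and let $x''$ be its restriction to $S$. By Lemma 4.1, $Y(0)\subseteq Q$.

Conversely, let $x'+x''$ lie in a piece. Apply Lemma 4.2 to $y=y_S(x'')$. Since $\kappa>0$ and $\|\hat y-\kappa y\|_1<1$, the integer vector $\hat y$ is non-negative and vanishes wherever $y$ does. Rescale $x''$ in each class to obtain a random vector $\hat x$ with class sums $\hat y$ and mean $x''$. As $\|Ax''\|_\infty\le3\Lambda$, we have
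$$\|A\hat x-Ax''\|_\infty\le|\kappa-1|\,\|Ax''\|_\infty+\|\hat y-\kappa y\|_1\le4p\delta=\varepsilon/8 .$$
Now apply Lemma 2.3 to $\hat x$, and write $x'$ as a convex combination of the integer points defining $D_v$. Each of these two steps contributes an error of at most $\varepsilon/8$. Hence $x'+x''\in\mathrm{conv}\,Y(3\varepsilon/4)$.

Finally, suppose $Q\ne\emptyset$, so that there is a point $x^0\in Y(3\varepsilon/4)$. Let $w\in\mathcal R$. By Dirichlet's theorem there are arbitrarily large $\mu$ and vectors $g\in\mathbb Z^t_+$ with $\|g-\mu w\|_1\le\varepsilon/4$. Then $x^0+g\in Y(\varepsilon)$. So $w$ is a recession direction of $\overline{\mathrm{conv}}\,Y(\varepsilon)$, and $Q\subseteq\overline{\mathrm{conv}}\,Y(\varepsilon)$. ■

## 5 Lower bounds on the size of a formulation

We now show that a large right-hand side can encode an arbitrary family of bases. Let $t=mr$, and divide the column indices into $m$ groups of size $r$. A *transversal* $J$ consists of one index from each group, and $A_J$ is the corresponding square submatrix.

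**Lemma 5.1** *For every family $\mathcal J$ of transversals there are rational $A\in[-1,1]^{m\times t}$ and $b$ such that $Y(1/5)$ is finite and:*

*(i) if $J\in\mathcal J$, then some point of $Y(0)$ is supported on $J$;*

*(ii) if $J\notin\mathcal J$, then no point of $Y(1/5)$ is supported on $J$.*

**Proof.** For each transversal $J$, take an integer matrix in which $J$ is the only singular transversal. Such a matrix is obtained by choosing the columns in $J$ generically in a hyperplane, and the other columns generically. Choose distinct primes $q_J$ such that $q_J$ divides none of the nonzero transversal determinants of the matrix for $J$. Let $q=\prod_Jq_J$ and $n=4mq$.

By the Chinese remainder theorem there is an integer matrix $\tilde A$ with two properties. It is congruent modulo each $q_J$ to the matrix for $J$. Each of its columns in group $j$ has the form $ne_j-c$, where $e_j$ is the $j$th unit vector and $c\in[0,q)^m$. In particular, $q_J$ divides $\det\tilde A_{J'}$ if and only if $J'=J$.

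Put $A=\tilde A/n$. Each $A_J$ is within $1/4$ of the identity in the $\ell_\infty$ operator norm. So it is nonsingular and $A_J^{-1}\mathbf 1>0$. The entries of each column of $A$ have positive sum, so $Y(1/5)$ is finite for every $b$.

Let $d_J=\prod_{J'\ne J}\det\tilde A_{J'}$. Since $q_J$ divides $\det\tilde A_J$ but not $d_J$, the lattice $d_J\mathbb Z^m$ is not contained in $\tilde A_J\mathbb Z^m$. Taking a suitable multiple, we find $\beta_J\in d_J\mathbb Z^m$ such that some entry of $\tilde A_J^{-1}\beta_J$ has distance at least $1/3$ from $\mathbb Z$. Define
$$b=\frac1n\Big(\Theta\mathbf 1+\sum_{J\notin\mathcal J}\beta_J\Big),$$
where $\Theta$ is a multiple of all the transversal determinants of $\tilde A$, large enough that $A_J^{-1}b>0$ for all $J$.

If $J\in\mathcal J$, then $A_J^{-1}b$ is integral, which gives (i). If $J\notin\mathcal J$, then $A_J^{-1}b\equiv\tilde A_J^{-1}\beta_J\pmod{\mathbb Z^m}$. Every integer vector $x_J$ then satisfies $\|A_Jx_J-b\|_\infty\ge\frac34\cdot\frac13>\frac15$, which gives (ii). ■

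**Proof of Theorem 1.4.** Suppose every instance from Lemma 5.1 has a $\frac15$-formulation of size at most $S$. The corresponding $Q$ is a polytope. It contains a point supported on $J$ if and only if $J\in\mathcal J$.

For nonempty $\mathcal J$, use the slack variables of the formulation to write
$$Q=\{Fw+g:Ew=f,\ w\in\mathbb R^S_+\},$$
where $E$ has $S$ rows, some possibly zero. Whether $Q$ has a point supported on $J$ is the feasibility question for a system of equations in $w\ge0$. By Cramer's rule, the answer is determined by the signs of the minors of
$$\begin{pmatrix}E&f\\F&-g\end{pmatrix}.$$
These minors are at most $2^{2S+t+1}$ polynomials of degree at most $S+1$ in $(S+t)(S+1)$ variables.

A family of $k$ real polynomials of degree at most $d$ in $v\le k$ variables has at most $O(dk/v)^v$ sign patterns [17, 21]. So at most $2^{O((S+t)^3)}$ families $\mathcal J$ can occur. There are $2^{r^m}-1$ nonempty families. Hence $S+t=\Omega(r^{m/3})$, and for fixed $m\ge4$ we obtain $S=\Omega(t^{m/3})$. ■

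The instances in this proof have large encoding length. The theorem therefore rules out small size bounds that depend only on $m$, $\varepsilon$ and $t$. It does not rule out bounds that also depend on the encoding length.

## 6 Conclusions

The linear programming approach to multi-row cuts developed for the MEP does not need small integer coefficients, provided one asks only for the cuts that survive a fixed feasibility tolerance. For binary variables, and for unbounded variables with a right-hand side no larger than the columns, all such cuts are implied by a linear program in whose size the exponent of $t$ is an absolute constant. For unbounded variables and arbitrary right-hand sides, this is impossible.

The factors depending on $m$ and $\varepsilon$ are large, and we have not shown them to be optimal. We do not know whether the doubly exponential factor in Theorem 1.2 can be made singly exponential. We also do not know whether the exponent $O(m^6)$ in Theorem 1.3 can be reduced to $O(m)$, which would match the known formulations for integer data.
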